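# Forward-Propagation as Elimination: A Short Correctness Proof for Acyclic String Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The string solver CertiStr of Kan, Lin, Rümmer and Schrader propagates regular languages forward through concatenation equations. Its main theorem states that, on well-formed acyclic inputs, propagation terminates and returns a fixed point of a system of language equations. Two companion theorems show that, on these inputs, an empty output language implies unsatisfiability, and that the converse holds under the *tree property*.

We derive all three theorems, under their original assumptions, from one elementary lemma and one induction. We regard each round of propagation as deleting the equations it has used. The deletion preserves the fixed points of the constraint, and under the tree property it also preserves satisfiability in both directions. The last round leaves no equations, and then every claim holds by definition. The proof is self-contained. It concerns the abstract algorithm and has not been mechanized.

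## 1 Introduction

String solvers are used to find security flaws in programs, so their answers need to be reliable. Kan, Lin, Rümmer and Schrader [8] addressed this with CertiStr, a solver for concatenation and regular constraints whose back-end is verified in Isabelle/HOL. Its *forward-propagation* algorithm visits the variables in order of dependence. For each equation $x=y+z$, it intersects the language of $x$ with the concatenation of the languages of $y$ and $z$.

The main theorem about this algorithm [8, Theorem 4.2] gives termination and an exact description of the output on well-formed acyclic inputs. Theorems 4.3 and 4.4 there add soundness of *unsat* answers and, under the tree property, completeness. The authors report about 4000 lines of Isabelle for the three theorems. Their paper prints only an outline of the termination argument.

Hague, Jeż, Lin, Markgraf and Rümmer [6] later proved a completeness theorem for a more general propagation calculus. They use the fact that an equation can be removed after propagation if its right-hand variables occur nowhere else in the equations. This explains completeness under the tree property. It does not give the main theorem of [8], which describes the computed languages and allows variables to be shared. With shared variables, removing an equation can make an unsatisfiable constraint satisfiable.

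**Contributions.** Our observation is that removal remains exact for shared variables if the unknowns range over *languages* instead of words. At that level a round of the algorithm is an ordinary substitution. One sequence of deletions therefore proves all three theorems. In summary:

- We prove that, on every well-formed acyclic input, forward-propagation terminates and returns the fixed point described in [8]. The same argument shows that this fixed point is unique.
- We obtain soundness on these inputs, and completeness for those with the tree property, without any further induction. The step used for completeness is the known one from [6], which we reprove.

No result of [8], or of any other paper, is assumed.

## 2 Motivating Example

Consider the constraint

$$x=y+z\ \wedge\ u=x+t\ \wedge\ y\in a^+\ \wedge\ z\in a^*\ \wedge\ t\in\{b\}\ \wedge\ u\in\{aab,ba\}.$$

Propagating the first equation gives $x\in a^+$, and we delete that equation. Propagating the second gives $u\in\{aab\}$, and we delete it too. Only membership constraints remain.

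Now read the original constraint as a system with an unknown language $Y_v$ for each variable $v$. Three of its equations are

$$Y_x=Y_yY_z,\qquad Y_y=a^+,\qquad Y_z=a^*.$$

The first deletion replaces $Y_x=Y_yY_z$ by $Y_x=a^+a^*$. It substitutes known values for two unknowns, so it loses nothing, however often $y$ and $z$ are used elsewhere.

To find a solution in words, we undo the deletions. Start with any words from the final languages, say $u=aab$, $x=y=a$, $z=\varepsilon$ and $t=b$. Restore the second equation by splitting $u$, which changes $x$ to $aa$. Restore the first by splitting $x$, which changes $z$ to $a$. Only this overwriting depends on variables not being shared.

## 3 String Constraint Fragment

Fix an alphabet $\Sigma$, possibly infinite, and a finite set $S$ of variables. An *equation* has the form $x=y+z$ with $x,y,z\in S$. We call $x$ its *head* and $y,z$ its *operands*. A variable may be the head of several equations.

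A *constraint* is a pair $(E,L)$, where $E$ is a set of equations and $L=(L_v)_{v\in S}$ is a family of languages. A *solution* is a map $\mu:S\to\Sigma^*$ such that $\mu(v)\in L_v$ for all $v$, and $\mu(x)=\mu(y)\mu(z)$ for all $(x=y+z)\in E$. The constraint is *satisfiable* if it has a solution.

A *fixed point* of $(E,L)$ is a family of languages $Y$ such that

$$Y_v\;=\;L_v\cap\bigcap_{(v=y+z)\in E}Y_yY_z\qquad\text{for all }v\in S. \tag{1}$$

Juxtaposition denotes concatenation, and an empty intersection is $\Sigma^*$.

We use the two structural conditions of [8, Figures 3 and 4].

- $E$ is **acyclic** if $S$ can be divided into a list of disjoint *layers* so that the operands of each equation lie in later layers than its head.
- $E$ has the **tree property** if no variable fills two operand positions in $E$.

The definition of the tree property in [8] has three clauses. They correspond to two positions in one equation, in two equations with the same head, and in two equations with different heads. The property clearly passes to subsets of $E$.

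The input of the solver is a triple $(S,\mathit{Concat},\mathit{Reg})$. It is **well-formed** if $S$ is finite, $\mathit{Concat}$ is a partial map from $S$ to subsets of $S\times S$, and $\mathit{Reg}$ maps each variable of $S$ to a symbolic automaton (Section 5). We put $\mathit{Concat}\ v=\emptyset$ where the map is undefined. The input *represents* the constraint

$$E=\{\,v=y+z \mid (y,z)\in\mathit{Concat}\ v\,\},\qquad L_v=\mathcal L(\mathit{Reg}\ v).$$

Throughout, quantifiers over variables range over $S$.

## 4 Forward-propagation as Elimination

### 4.1 The Algorithm

The following is Algorithm 1 of [8]. We have inlined its two subprocedures and written $U$ for its shrinking copy of $S$. The **for** loops may run in any order.

```
procedure Forward_Prop(S, Concat, Reg)
 1  U ← S;  R ← ∅
 2  while U ≠ ∅ do
 3      C ← { v ∈ U | y, z ∈ R for all (y,z) ∈ Concat v }
 4      for each v ∈ C do
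 5          A ← Reg v
 6          for each (y,z) ∈ Concat v do
 7              A ← NFA_product A (NFA_concat (Reg y) (Reg z))
 8          Reg ← Reg[v ↦ A]
 9      U ← U − C;  R ← R ∪ C
10  return Reg
```

A *round* is one execution of lines 3–9. The two operations in line 7 compute the intersection and the concatenation of languages. We verify this in Lemma 5.1.

### 4.2 The Theorem and Its Proof

**Theorem 4.1 (Correctness, soundness and completeness).**

> **fixes** an input $(S,\mathit{Concat},\mathit{Reg})$ representing $(E,L)$
>
> **assumes** the input is well-formed and $E$ is acyclic
>
> **shows** every execution of Forward_Prop terminates. If it returns $\mathit{Reg}'$ and $L'_v=\mathcal L(\mathit{Reg}'\ v)$, then:
>
> (a) $L'$ is the unique fixed point of $(E,L)$;
>
> (b) if some $L'_v$ is empty, then $(E,L)$ is unsatisfiable;
>
> (c) if $E$ has the tree property, then $(E,L)$ is satisfiable if and only if every $L'_v$ is nonempty.

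Written out for $L'$, equation (1) says that $w\in L'_v$ exactly when $w\in L_v$ and, for every $(y,z)\in\mathit{Concat}\ v$, there is a factorization $w=w_1w_2$ with $w_1\in L'_y$ and $w_2\in L'_z$. Thus termination and (a) give Theorem 4.2 of [8], with uniqueness added. Parts (b) and (c) are its Theorems 4.3 and 4.4.

The proof rests on the following lemma, which involves neither the algorithm nor acyclicity.

**Lemma 4.2 (Elimination).**

> **fixes** a constraint $(E,L)$, a set $D\subseteq E$, and the languages
> $$M_v=L_v\cap\bigcap_{(v=y+z)\in D}L_yL_z\qquad(v\in S)$$
>
> **assumes** no operand in $D$ is a head in $E$
>
> **shows**
> 1. $(E,L)$ and $(E\setminus D,M)$ have the same fixed points;
> 2. every solution of $(E,L)$ is a solution of $(E\setminus D,M)$;
> 3. if $E$ has the tree property and $(E\setminus D,M)$ is satisfiable, then so is $(E,L)$.

*Proof.* 1. An operand $y$ in $D$ is not a head, so in both constraints equation (1) for $y$ reads $Y_y=L_y$. Any family $Y$ satisfying these common equations has $Y_yY_z=L_yL_z$ for each $(v=y+z)\in D$. Hence, for every $v$,

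$$L_v\cap\bigcap_{(v=y+z)\in E}Y_yY_z\;=\;M_v\cap\bigcap_{(v=y+z)\in E\setminus D}Y_yY_z .$$

These are the right-hand sides of (1) for the two constraints.

2\. If $\mu$ solves $(E,L)$, then $\mu(v)=\mu(y)\mu(z)\in L_yL_z$ for each $(v=y+z)\in D$. So $\mu(v)\in M_v$ for all $v$.

3\. Let $\mu$ solve $(E\setminus D,M)$. For each $(v=y+z)\in D$ we have $\mu(v)\in L_yL_z$. Overwrite $\mu(y)$ and $\mu(z)$ with words of $L_y$ and $L_z$ whose concatenation is $\mu(v)$. By the tree property, no variable is overwritten twice and no operand in $E\setminus D$ is overwritten. By assumption, no head is overwritten. So the equations of $D$ now hold, and those of $E\setminus D$ still hold. Each new value lies in its language $L_v$ by choice, and each unchanged value lies in $M_v\subseteq L_v$. ∎

*Proof of Theorem 4.1.* Whenever line 2 is reached, $R=S\setminus U$. So line 3 selects the variables of $U$ whose equations have no operand in $U$. A variable of $U$ in the last layer that meets $U$ is one of these. Hence $U$ shrinks in every round, and the algorithm terminates.

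At line 2, define the *pending constraint* to consist of the equations of $E$ with head in $U$, together with the languages currently stored in $\mathit{Reg}$. It is $(E,L)$ at the start and $(\emptyset,L')$ at the end.

Each round applies Lemma 4.2 to the pending constraint, with $D$ the set of equations whose head is in $C$. Indeed, the operands in $D$ lie outside $U$. They are therefore not pending heads, and their automata do not change during the round. So lines 4–8 store an automaton for $M_v$ at each $v\in C$. For $v\notin C$, the stored language already equals $M_v$. Line 9 then removes $D$ from the pending equations.

By induction on the number of rounds, the three conclusions of the lemma hold between $(E,L)$ and $(\emptyset,L')$. The only fixed point of $(\emptyset,L')$ is $L'$, which gives (a). Moreover, $(\emptyset,L')$ is satisfiable exactly when every $L'_v$ is nonempty, which gives (b) and (c). ∎

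Part (c) fails if repeated operands are forbidden only within each equation. For example, take $u=y+z$ and $v=y+z$, with $u\in\{a\}$, $v\in\{b\}$ and $y,z\in\Sigma^*$. This constraint is unsatisfiable, although propagation changes no language.

## 5 Symbolic Automata Operations

It remains to justify line 7. Both constructions are classical [9], and symbolic labels [3] do not affect their proofs.

A *symbolic automaton* $\mathcal A=(Q,\Delta,I,F)$ has a finite set $Q$ of states, a finite set $\Delta\subseteq Q\times2^\Sigma\times Q$ of transitions, and sets $I,F\subseteq Q$ of initial and accepting states. A *run* on $a_1\cdots a_n$ is a path of $n$ transitions whose $i$-th label contains $a_i$. It is *accepting* if it leads from $I$ to $F$. The language $\mathcal L(\mathcal A)$ consists of the words that have an accepting run. It is unchanged by renaming states injectively or by removing unreachable states.

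Let $\mathcal A_i=(Q_i,\Delta_i,I_i,F_i)$ for $i=1,2$.

The automaton **NFA_product** $\mathcal A_1\,\mathcal A_2$ has states $Q_1\times Q_2$, initial states $I_1\times I_2$ and accepting states $F_1\times F_2$. It has a transition $((p_1,p_2),\alpha_1\cap\alpha_2,(q_1,q_2))$ for each pair of transitions $(p_i,\alpha_i,q_i)\in\Delta_i$.

The automaton **NFA_concat** $\mathcal A_1\,\mathcal A_2$ is built as in [8]. Rename the states so that $Q_1\cap Q_2=\emptyset$, and keep all states and transitions. For each $(p,\alpha,q)\in\Delta_1$ with $q\in F_1$ and each $r\in I_2$, add a *bridge* $(p,\alpha,r)$. The initial states are $I_1$, together with $I_2$ if $I_1\cap F_1\ne\emptyset$. The accepting states are $F_2$. Finally, remove the unreachable states.

**Lemma 5.1 (Product and concatenation).**

> **fixes** symbolic automata $\mathcal A_1,\mathcal A_2$ with languages $K_1,K_2$
>
> **shows** NFA_product $\mathcal A_1\,\mathcal A_2$ has language $K_1\cap K_2$, and NFA_concat $\mathcal A_1\,\mathcal A_2$ has language $K_1K_2$.

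*Proof.* An accepting run of the product on $w$ yields accepting runs of $\mathcal A_1$ and $\mathcal A_2$ on $w$, and conversely.

In the concatenation, every accepting run ends in $Q_2$, and no transition leaves $Q_2$. The accepting runs that start in $Q_2$ are those of $\mathcal A_2$, and they are available exactly when $\varepsilon\in K_1$. They accept $(K_1\cap\{\varepsilon\})K_2$.

An accepting run that starts in $Q_1$ uses exactly one bridge. Replacing the bridge by a transition it was made from splits the run into a nonempty accepting run of $\mathcal A_1$ and an accepting run of $\mathcal A_2$. Every such pair arises in this way. So these runs accept $(K_1\setminus\{\varepsilon\})K_2$, and the two cases together give $K_1K_2$. ∎

## 6 Comparison of Proof Efforts

Apart from the routine Lemma 5.1, the proof consists of one lemma and one induction. Acyclicity is used once, to find a variable for line 3. The tree property is used once, in part 3 of Lemma 4.2.

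**The original development.** The only earlier proof of the full theorem that we know is the Isabelle development of [8]. Lines of formal proof and lines of prose are different measures, and we have not examined those scripts, so we do not claim a numerical saving.

**Reasoning from the fixed point.** The standard route is to establish (a) first and then reason from the output. This takes three arguments over the whole constraint:

1. one along the execution, showing that the equation established for a variable survives all later rounds;
2. one from operands to heads, for soundness;
3. one from heads to operands, to construct a solution.

Our proof replaces all three by a statement about a single round. Processed equations leave the pending constraint, so nothing has to be maintained about them. Parts (b) and (c) do not depend on (a).

**Equation removal.** The simplest earlier argument for completeness that we know is that of Hague et al. [6, Theorem 4.2]. It uses a marking algorithm, a soundness lemma for the calculus, two removal lemmas, and invariants over the branches of a proof tree. Much of this serves their larger fragment.

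For forward propagation on acyclic constraints with the tree property, its core is their Lemma 4.4. This is essentially parts 2 and 3 of our Lemma 4.2 for a single equation, and we claim no improvement on that step taken alone. Their lemma excludes shared operands and concerns only satisfiability, so (a) would still need a separate proof. Part 1 of Lemma 4.2 removes that need.

## 7 Related Works

*String solvers.* The algorithm and the statements proved here, apart from uniqueness, are due to Kan et al. [8]. Kan and Lin [7] extended the solver with symbolic transducers. The closest proof technique is that of Hague et al. [6], discussed above. Blahoudek et al. [1, Theorem 3] characterize satisfiability by the existence of nonempty languages that satisfy suitable inclusions. Over a finite alphabet, their theorem yields the "if" direction of (c) once (a) is known.

*Tree-shaped constraints.* Filtering from the leaves and then choosing values from the root is a classical method. It appears in the work of Freuder [5] and of Dechter and Pearl [4] on constraint networks, and in that of Yannakakis [10] on acyclic databases. Part 3 of Lemma 4.2 is one step of this method.

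*Language equations.* Solving language equations by substitution is also classical; see, for example, Brzozowski [2]. What we add is the observation that a round of Forward_Prop is both such a substitution and an equation removal, so that one induction gives the whole of Theorem 4.1.

## 8 Conclusion and Future Works

On well-formed acyclic inputs, forward-propagation eliminates the equations of a constraint until none remain. Elimination preserves fixed points and loses no solution. Under the tree property it also preserves unsatisfiability. The three theorems of [8] about the abstract algorithm follow from these facts.

A natural next step is to mechanize this proof and measure how much of the Isabelle development it replaces. The refinement to concrete data structures in [8] is a separate result, which we have not treated.
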